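# Estimation of arbitrary integral functionals of a density from sequentially replicated contaminated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $\int_I\Phi(x,f(x),\dots,f^{(r)}(x))\,dx$, with $I$ a bounded interval, when draws from the density $f$ are seen only through additive errors and an expected number $N$ of measurements may be allocated sequentially to individuals. We show that, for every locally bounded Borel function $\Phi$, the minimax risk equals a two-point modulus of continuity up to logarithmic factors. The result holds over Hölder-type boxes of wavelet coefficients which satisfy a positivity condition. The errors must be such that locating an individual to within $h$ takes of the order of $h^{-\alpha}$ measurements, with $1\le\alpha\le2$; normal, Laplace, Cauchy and uniform errors qualify. We deduce the minimax exponents for integrated squared and integrated absolute derivatives of compactly supported Hölder densities. We also show that the formula fails by a power of $N$ if the design is fixed in advance, or if $\alpha<1$.

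*Key words and phrases:* deconvolution, integrated squared derivatives, minimax rate, modulus of continuity, nonsmooth functional, replicated measurements, sequential design.

## 1 Introduction

Plug-in bandwidth selectors need estimates of integral functionals of a density. Squared error leads to $\theta_r=\int\{f^{(r)}\}^2$, and absolute error leads to $\int|f''|$; see Devroye and Györfi (1985). Delaigle and Gijbels (2001) estimated $\theta_r$ from a contaminated sample. They found polynomial rates for ordinary smooth errors and logarithmic rates for supersmooth errors, such as normal ones. Butucea (2007) obtained the minimax rates for $\theta_0$ over Sobolev classes, which confirm this division when each individual is measured once. Often, however, an individual can be measured again, and it is the total number of measurements that is limited. We ask how accurately a given functional can then be estimated.

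For linear functionals of an i.i.d. sample, questions of this kind have a general answer: over a convex class, the risk is of the order of the best two-point lower bound. See Donoho and Liu (1991) and Polyanskiy and Wu (2021). For nonlinear functionals this is false, even without measurement error. The rate for $\theta_r$ is determined by mixtures (Bickel and Ritov, 1988), and other smooth functionals are treated by expansions (Birgé and Massart, 1995). For $L_p$ norms the rate involves polynomial approximation, and depends on whether $p$ is an even integer (Lepski, Nemirovski and Spokoiny, 1999).

We show that sequential replication restores a general answer. Under Conditions A and B below, the two-point bound is attained, up to logarithmic factors, for *every* integral functional over a bounded interval. The integrand need not be convex, smooth or even continuous, and the constants do not depend on it. The error enters the rate through a single index $\alpha$, which is the same for normal and Laplace errors.

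Replicates have been used in deconvolution to learn the error law (Delaigle, Hall and Meister, 2008). Their sequential allocation has been studied in nested simulation, for targets such as $\mathrm E\,F(X)$, which are linear in $f$; see Giles and Haji-Ali (2019) and the preprint arXiv:2612.50848. The latter combines pilot screening with debiasing of the kind introduced by Rhee and Glynn (2015) and Blanchet and Glynn (2015), as does our Step 1. Wang et al. (2022) treat means, quantiles, trimmed means and maxima under normal errors, and their bound on the information in a sequential design is a precursor of our Lemma A.3. The preprint arXiv:2612.50815 treats the whole distribution under Wasserstein loss. In a different model, Butucea, Rohde and Steinberger (2023) showed that interaction helps to estimate a quadratic functional under local privacy.

To our knowledge, none of these works covers general nonlinear integral functionals. The new part of our argument is the passage from single coefficients to an arbitrary functional, in Steps 3 and 4. It uses randomized exploration of a tree, in the spirit of Knuth (1975), guided by worst-case bounds which the modulus itself controls.

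Section 2 describes the model and the estimator, and Section 3 gives the main theorem. Section 4 treats particular functionals and the limits of the theorem. All proofs are in the Appendix.

## 2 The estimator

### 2.1 Model and notation

Let $X_1,X_2,\dots$ be i.i.d. with unknown density $f$. The $k$th measurement on individual $i$ is $Y_{ik}=X_i+Z_{ik}$, where the errors are i.i.d. with density $f_Z$ and independent of the $X_i$.

At each step a *sequential design* measures a new individual, measures an earlier one again, or stops. The decision may depend on past measurements and on auxiliary random numbers. The design is *fixed* if its decisions depend on the random numbers only. For a functional $T$ and a class $\mathcal F$, put
$$\mathcal R_N(T,\mathcal F)=\inf\ \sup_{f\in\mathcal F}\big[\mathrm E_f\{\widehat T-T(f)\}^2\big]^{1/2}.$$
The infimum is over all estimators and all sequential designs whose expected number of measurements is at most $N$ for every $f\in\mathcal F$. We write $\mathcal R_N^{\rm fix}$ when only fixed designs are allowed.

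Let $H^2(h)=\int\{f_Z^{1/2}(z)-f_Z^{1/2}(z-h)\}^2dz$.

**Definition 1.** *The error has index $\alpha\in(0,2]$ if, for some constant $C_Z$ and all $h\in(0,1]$,*

*(i) $H^2(h)\le C_Zh^\alpha$;*

*(ii) from at most $C_Zh^{-\alpha}$ measurements on an individual $X$ one can compute a statistic $X+h\xi$, where $\xi$ is a function of the errors alone, $\mathrm E\xi=0$ and $\mathrm E\xi^4\le C_Z$.*

Computing this statistic from fresh measurements will be called *locating $X$ with precision $h$*.

Centred errors with finite Fisher information and finite fourth moment have index 2, the statistic being the sample mean. Cauchy errors have index 2, using the sample median. Uniform errors have index 1, and Gamma errors with shape $\alpha<2$ have index $\alpha$; in both cases one uses the sample minimum, corrected for its bias. See Ibragimov and Has'minskii (1981) for the behavior of $H$.

Fix an integer $r\ge0$, numbers $s>r$ and $L\ge1$, and a bounded interval $I$. The target is
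$$T(f)=\int_I\Phi\{x,f(x),\dots,f^{(r)}(x)\}\,dx. \tag{2.1}$$

Let $\varphi$ and $\psi$ be a Daubechies scaling function and wavelet, supported on $[0,D]$ with $D$ an integer. We take them to have more than $\max(s,2)$ continuous derivatives, so that $\psi$ also has that many vanishing moments (Meyer, 1992). An index $\lambda=(j,k)$ has *level* $j\ge-1$ and scale $h_\lambda=h_j=\min(1,2^{-j})$. Put $\psi_\lambda(x)=\psi(x/h_j-k)$, with $\varphi$ in place of $\psi$ if $j=-1$, and $S_\lambda=[kh_j,(k+D)h_j]$.

Let $\Lambda$ be the set of indices for which $S_\lambda$ meets $I$. A bounded density equals $\sum_{\Lambda}\beta_\lambda(f)\psi_\lambda$ on $I$, where $\beta_\lambda(f)=h_\lambda^{-1}\int f\psi_\lambda$.

A *box* is a product $\mathcal B=\prod_{\lambda\in\Lambda}\mathcal B_\lambda$ of nonempty closed intervals $\mathcal B_\lambda\subset[-Lh_\lambda^s,Lh_\lambda^s]$. Balls for the wavelet form of the Hölder norm are examples. Let $\mathcal F(\mathcal B)$ be the class of densities $f\le L$ on $\mathbb R$ with $\beta(f)\in\mathcal B$.

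For $\beta\in\mathcal B$ the series and its first $r$ derivatives converge uniformly, so (2.1) defines $T(\beta)$. Put
$$\|\beta\|=\sup_\lambda h_\lambda^{\alpha/2}|\beta_\lambda|,\qquad 
\Omega(\varepsilon)=\sup\big\{|T(\beta)-T(\beta')|:\ \beta,\beta'\in\mathcal B,\ \|\beta-\beta'\|\le\varepsilon\big\}.$$
Dividing a segment into equal parts shows that
$$\Omega(k\varepsilon)\le k\,\Omega(\varepsilon),\qquad k=1,2,\dots \tag{2.2}$$

### 2.2 Construction

The estimator has one tuning parameter, an integer $M\ge2$. Put $e_m=2L2^{-m}$ and $J=\lceil M/s\rceil$. Let $\Lambda_J$ consist of the indices in $\Lambda$ of level at most $J$, and fix any $b^0\in\mathcal B$.

Steps 1 and 2 define accurate estimates of all coefficients in $\Lambda_J$. Computing all of them would be far too expensive. Steps 3 and 4 approximate the resulting plug-in estimator while computing only a few.

**Step 1: one coefficient, one individual.** Let $h=h_\lambda=2^{-q}$, $\chi=\psi_\lambda/h$, $\rho_i=2^ih$ and $W_q=1$. Take a new individual and a uniform variable $U$ on $[0,1]$. For $i=q-1,\dots,0$, locate the individual with precision $\rho_i/(i+1)$, call the result $A_i$, and put
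$$W_i=\min\big[W_{i+1},\{1+\mathrm{dist}(A_i,S_\lambda)/\rho_i\}^{-2}\big].$$
As soon as $U>W_i$, stop and return $V_\lambda=0$.

If this never happens, draw $l\ge0$ with probability $p_l=2\cdot3^{-l-1}$, and locate the individual $2^l$ more times with precision $h$. Let $\bar A$ be the mean of the results, and let $\bar A'$ and $\bar A''$ be the means of their two halves. Return $V_\lambda=\Delta_l/(p_lW_0)$, where
$$\Delta_0=\chi(\bar A),\qquad \Delta_l=\chi(\bar A)-\tfrac12\{\chi(\bar A')+\chi(\bar A'')\}\quad(l\ge1).$$

**Step 2: increasing accuracy.** For $\lambda\in\Lambda_J$ choose a finite set $G_\lambda\subset\mathcal B_\lambda$ which contains $b^0_\lambda$ and comes within $h_\lambda^{-\alpha/2}e_M/2$ of every point of $\mathcal B_\lambda$.

For $m=1,\dots,M$, put $\tilde b^m_\lambda=b^0_\lambda$ if $4Lh_\lambda^{s+\alpha/2}\le e_m$. Otherwise let $\tilde b^m_\lambda$ be a median of $C_1M$ independent averages, each of $\lceil C_1h_\lambda^{\alpha-1}e_m^{-2}\rceil$ copies of $V_\lambda$. Here $C_1$ is a large integer constant.

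Round $\tilde b^m_\lambda$ to the nearest point of $G_\lambda$. Call the result $b^m_\lambda$ if it lies within $3e_mh_\lambda^{-\alpha/2}$ of $b^{m-1}_\lambda$, and otherwise put $b^m_\lambda=b^{m-1}_\lambda$. Outside $\Lambda_J$ put $b^m_\lambda=b^0_\lambda$. Thus we always have
$$b^m\in\mathcal B,\qquad\|b^m-b^{m-1}\|\le3e_m. \tag{2.3}$$
Each pair $(\lambda,m)$ has its own sequence of individuals. All the $b^m_\lambda$ are therefore well defined, but the measurements are taken only when Step 4 asks for them.

**Step 3: decomposition into local terms.** Split each level of $\Lambda_J$ into $D$ *layers* according to $k$ modulo $D$, and order the layers by increasing level. Within a layer the intervals $S_\lambda$ have disjoint interiors.

For $b\in\mathcal B$ and a subset $E$ of a given layer, let $b[E]\in\mathcal B$ agree with $b$ on $E$ and on all earlier layers, and with $b^0$ elsewhere. For $\mu$ in this layer put
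$$g_\mu(b)=T(b[\{\mu\}])-T(b[\emptyset]).$$
This difference is an integral over $S_\mu$. It is therefore *local*: it depends only on those $b_\lambda$ for which $S_\lambda$ meets $S_\mu$ and the level of $\lambda$ is at most that of $\mu$. Since the interiors are disjoint,
$$\sum_{\mu\in E}g_\mu(b)=T(b[E])-T(b[\emptyset]). \tag{2.4}$$
Telescoping over the layers and over $m$ gives
$$T(b^M)=T(b^0)+\sum_{m=1}^M\ \sum_{\text{layers }\mathcal L}\ \sum_{\mu\in\mathcal L}\{g_\mu(b^m)-g_\mu(b^{m-1})\}. \tag{2.5}$$

The key observation is that the modulus bounds the inner sums *absolutely*. If $\|b-b'\|\le e$, then (2.4) gives $|\sum_{\mu\in E}\{g_\mu(b)-g_\mu(b')\}|\le2\Omega(e)$ for every $E\subset\mathcal L$. Applying this to the positive and negative terms separately, we get
$$\sum_{\mu\in\mathcal L}|g_\mu(b)-g_\mu(b')|\le4\Omega(e). \tag{2.6}$$

**Step 4: sampling an inner sum.** A few terms at unknown places may carry the whole sum, so they have to be searched for. Fix $m$ and a layer $\mathcal L$ of level $j$. Write $z_\lambda=(b^m_\lambda,b^{m-1}_\lambda)$ and $d_\mu(z)=g_\mu(b^m)-g_\mu(b^{m-1})$. By (2.3), $z$ lies in the finite product set
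$$\mathcal Z=\prod_{\lambda\in\Lambda_J}\{(x,y)\in G_\lambda^2:\ h_\lambda^{\alpha/2}|x-y|\le3e_m\}.$$
By (2.6), $\sum_\mu|d_\mu|\le\Gamma:=4\Omega(3e_m)$ throughout $\mathcal Z$. If $\Gamma=0$, the sum is zero and nothing is measured.

Otherwise let $x_\mu$ be the left endpoint of $S_\mu$. A *cell* of level $i\in\{0,\dots,\max(j,0)\}$ is an interval $Q=[a2^{-i},(a+1)2^{-i})$, $a\in\mathbb Z$, which contains some $x_\mu$ with $\mu\in\mathcal L$. Put $Q^+=[a2^{-i},(a+1+D)2^{-i}]$. Let $\Lambda(Q)$ be the set of indices of level at most $i$ for which $S_\lambda$ meets $Q^+$. With $n_m=M^34^{M-m}$, define
$$|d|_Q=\sum_{x_\mu\in Q}|d_\mu|,\qquad \Gamma_Q=\max\{|d|_Q(z'):\ z'\in\mathcal Z,\ z'=z\text{ on }\Lambda(Q)\},$$
$$\pi(Q)=\min(1,n_m\Gamma_Q/\Gamma).$$
Thus $\Gamma_Q$ is the most that could be hidden in $Q$, given the coarse coefficients near $Q$.

To *inspect* $Q$ is to obtain $z_\lambda$ for $\lambda\in\Lambda(Q)$ and compute $\pi(Q)$. Inspect all cells of level 0. Keep each inspected cell, independently, with probability $\pi(Q)/\pi(\text{parent of }Q)$, the denominator being 1 at level 0. Then inspect the children of the kept cells, and continue in the same way.

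A cell of the last level contains exactly one $x_\mu$, and its inspection reveals $d_\mu(z)$. Estimate $\sum_\mu d_\mu(z)$ by the sum of $d_\mu(z)/\pi(Q)$ over the kept cells of the last level.

The estimator $\widehat T$ is the right-hand side of (2.5), with each inner sum replaced by this estimate. The different searches use independent random numbers.

## 3 Mean squared error and minimax risk

We need the following conditions.

**Condition A:**

(A1). The error has index $\alpha\in[1,2]$;

(A2). $\Phi$ is Borel measurable and bounded on bounded sets.

**Condition B:** There are a constant $c_B>0$, a bounded interval $I^*$ containing all the $S_\lambda$, $\lambda\in\Lambda$, and a function $f_*$ on $I^*$ orthogonal to the corresponding $\psi_\lambda$, such that for every $\beta\in\mathcal B$:

(B1). $c_B\le f_*+\sum\beta_\lambda\psi_\lambda\le L$ on $I^*$;

(B2). $\int_{I^*}(f_*+\sum\beta_\lambda\psi_\lambda)\le1-c_B$.

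Condition B says that every point of the box comes from a density which is positive near $I$. For $L$ large enough, it holds for all sufficiently small Hölder balls around an everywhere positive density of smoothness $s$. It is used only for the lower bound.

In this section the constants $c$, $C$ and $N_0$ depend only on $s$, $L$, $I$, the wavelet, $\alpha$, $C_Z$ and, where Condition B is assumed, $c_B$ and $I^*$. In particular, they do not depend on $\Phi$.

**Proposition 1.** *Under Condition A, for every box $\mathcal B$ and every $f\in\mathcal F(\mathcal B)$,*
$$\mathrm E_f\{\widehat T-T(f)\}^2\le C\,\Omega(e_M)^2,$$
*and the expected number of measurements is at most $CM^94^M$.*

**Proposition 2.** *Under Conditions A and B, for $N\ge N_0$,*
$$\mathcal R_N\{T,\mathcal F(\mathcal B)\}\ge c\,\Omega(N^{-1/2}/\log N).$$

Let $M$ be the largest integer with $CM^94^M\le N$. Then $e_M$ is of order $N^{-1/2}(\log N)^{9/2}$, and we obtain the main result.

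**Theorem 1.** *Under Conditions A and B, for $N\ge N_0$,*
$$c\,\Omega\Big(\frac1{\sqrt N\,\log N}\Big)\ \le\ \mathcal R_N\{T,\mathcal F(\mathcal B)\}\ \le\ C\,\Omega\Big(\frac{(\log N)^5}{\sqrt N}\Big). \tag{3.1}$$
*The upper bound does not require Condition B.*

**Remark 1.** By (2.2), the risk is within a power of $\log N$ of $\Omega(N^{-1/2})$. Finding the minimax exponent of an integral functional is thus reduced to a deterministic problem. We have not determined the best powers of the logarithm. The procedure uses knowledge of the box, and we make no claim about its computing time.

**Remark 2.** The upper bound uses only part (ii) of Definition 1. With $\alpha=2$ it therefore holds for centred errors of *unknown* distribution, given a bound on their fourth moment.

## 4 Particular functionals and limits of the theorem

In this section $s$ is not an integer, and constants may depend on the functional and the class. For $r\ge1$ put
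$$T_p(f)=\int|f^{(r)}|^p,$$
so that $T_2=\theta_r$.

Let $\mathcal H$ be the class of densities supported in $[0,1]$ whose $C^s(\mathbb R)$ norm is at most $L_0$. We assume that $L_0$ exceeds the norm of some smooth density $f_0$ which is supported in $[0,1]$ and equals a positive constant on $[1/4,3/4]$. We write $a_N\approx b_N$ if $a_N/b_N$ lies between two powers of $\log N$ for large $N$.

**Corollary 1.** *Assume (A1).*

*(i) For $r\ge1$,* $\quad\mathcal R_N(\theta_r,\mathcal H)\approx N^{-2(s-r)/(2s+\alpha)}+N^{-1/2}$.

*(ii) For $r\ge1$ and $0<p\le1$,* $\quad\mathcal R_N(T_p,\mathcal H)\approx N^{-p(s-r)/(2s+\alpha)}$.

*(iii) For $r\ge0$, the rate in (i) is an upper bound, up to logarithmic factors, on every $\mathcal F(\mathcal B)$ and for every infinitely differentiable $\Phi$ which vanishes for $x$ near the endpoints of $I$.*

Part (iii) covers smoothly weighted entropy and Fisher information, for densities with a known positive lower bound on $I$.

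The next theorem shows that neither the sequential allocation nor the restriction $\alpha\ge1$ can be removed from Theorem 1.

**Theorem 2.** *Let $r\ge1$, let the error have index $\alpha\in(0,2]$, and let $N$ be large. Then*

*(i)* $\mathcal R^{\rm fix}_N(\theta_r,\mathcal H)\ge cN^{-4(s-r)/(4s+2\alpha+1)}$;

*(ii) for $0<p\le1$,* $\ \mathcal R^{\rm fix}_N(T_p,\mathcal H)\ge cN^{-p(s-r)/(2s+\alpha+1)}(\log N)^{-p}$;

*(iii) if $\alpha<1$,* $\ \mathcal R_N(\theta_r,\mathcal H)\ge c(N^2\log N)^{-2(s-r)/(4s+\alpha+1)}$.

*Consequently the upper bound in (3.1) can fail by a power of $N$ for fixed designs, whatever the value of $s$. It can also fail for sequential designs when $\alpha<1$ and $s<2r+(\alpha+1)/4$.*

**Remark 3.** Take normal errors and ignore logarithmic factors. The functional $\theta_2$ has rate $N^{-(s-2)/(s+1)}$ for $s<5$ and $N^{-1/2}$ for $s>5$. The functional $\int|f''|$ has rate $N^{-(s-2)/(2s+2)}$, whereas no fixed design improves on $N^{-(s-2)/(2s+3)}$. Laplace and Cauchy errors give the same exponents.

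## A Appendix

Section A.1 contains three lemmas, concerning Step 1, Step 4 and the information in a sequential design. The main results are proved in Section A.2.

### A.1 Preliminary results

**Lemma A.1.** *Under (A1), if $f\le L$, then $\mathrm EV_\lambda=\beta_\lambda(f)$ and $\mathrm EV_\lambda^2\le C/h$, where $h=h_\lambda=2^{-q}$. Step 1 uses on average at most $C(q+1)^2h^{1-\alpha}$ measurements.*

**Proof.** Regard all the statistics in Step 1 as defined, from disjoint sets of errors, whether or not they are computed.

*Cost.* Each $A_i$ has a density bounded by $L$, so
$$\mathrm EW_i\le L\int\{1+\mathrm{dist}(x,S_\lambda)/\rho_i\}^{-2}dx\le C\rho_i.$$
Also $W_q=1=\rho_q$. Stage $i$ is carried out with probability $\mathrm EW_{i+1}$, and the final stage with probability $\mathrm EW_0$. Since $\sum p_l2^l=2$, the expected number of measurements is at most
$$Ch^{1-\alpha}\Big\{1+\sum_{i<q}2^{-i(\alpha-1)}(i+1)^\alpha\Big\}.$$
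Each summand is at most $i+1$, because $\alpha\ge1$ and $i+1\le2^i$. This proves the last assertion.

*Second moment.* Put $w(x)=\{1+\mathrm{dist}(x,S_\lambda)/h\}^2$. Writing $A_i=X+\rho_i\xi_i/(i+1)$, we have
$$1/W_0\le2w(X)+2\sum_i\xi_i^2/(i+1)^2,$$
and hence $\mathrm E(1/W_0\mid X)\le Cw(X)$.

For $l\ge1$ write $\bar A'=X+h\zeta'$ and $\bar A''=X+h\zeta''$. The fourth moments of $\zeta'$ and $\zeta''$ are at most $C4^{-l}$. By Taylor's formula,
$$|\Delta_l|\le Ch^{-1}\min\{1,(\zeta'-\zeta'')^2\}.$$
Given the errors, $\Delta_l$ vanishes unless $X$ lies in a set of measure at most $3Dh$. On that set, $w(X)\le(1+|\zeta'|+|\zeta''|)^2$. Therefore
$$\mathrm E\{w(X)\Delta_l^2\}\le\frac Ch\,\mathrm E\big[\min\{1,(\zeta'-\zeta'')^4\}(1+\zeta'^2+\zeta''^2)\big]\le\frac Ch\,\mathrm E(\zeta'^4+\zeta''^4)\le\frac{C4^{-l}}h.$$
Here we used $\min(1,x^4)\le x^4$ and $\min(1,x^4)\le x^2$. Similarly $\mathrm E\{w(X)\Delta_0^2\}\le C/h$. As $W_0$ and $\Delta_l$ are independent given $X$,
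$$\mathrm EV_\lambda^2=\sum_lp_l^{-1}\mathrm E(\Delta_l^2/W_0)\le Ch^{-1}\sum_l(3/4)^l\le C/h.$$

*Mean.* We have $\mathrm EV_\lambda=\sum_l\mathrm E\Delta_l$. The $l$th partial sum is $\mathrm E\chi(\bar A)$, with $\bar A$ the mean of $2^l$ statistics. It converges to $\mathrm E\chi(X)=\beta_\lambda(f)$. □

**Lemma A.2.** *For every $z\in\mathcal Z$, the search in Step 4 is well defined. Its output has mean $\sum_\mu d_\mu(z)$ and variance at most $(J+1)\Gamma^2/n_m$. On average it asks for at most $C(J+1)n_m$ coordinates of $z$.*

**Proof.** If $x_\mu\in Q$, then $S_\mu\subset Q^+$. By locality, $|d|_Q$ depends only on the $z_\lambda$ for which $S_\lambda$ meets $Q^+$.

*Mean.* Let $Q'$ be a child of $Q$, and take a maximizer in the definition of $\Gamma_{Q'}$. Reset its coordinates in $\Lambda(Q)\setminus\Lambda(Q')$ to those of $z$. The corresponding $S_\lambda$ miss $Q'^+$, so $|d|_{Q'}$ does not change. Hence $\Gamma_{Q'}\le\Gamma_Q$, and the ratios used in Step 4 are probabilities.

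A cell $Q$ is thus kept with probability $\pi(Q)$. Since $|d|_Q(z)\le\Gamma_Q$, cells with $\pi(Q)=0$ contain only zero terms. The output is therefore unbiased.

*Variance.* Consider two nonzero terms $\mu$ and $\mu'$, possibly equal. If no cell contains both $x_\mu$ and $x_{\mu'}$, their contributions to the output are independent. Otherwise let $Q$ be the smallest such cell. The covariance of the contributions is then $d_\mu d_{\mu'}\{1/\pi(Q)-1\}$, and
$$0\le1/\pi(Q)-1\le\Gamma/(n_m\Gamma_Q).$$
So the variance is at most
$$\frac\Gamma{n_m}\sum_{Q:\,\Gamma_Q>0}\frac{|d|_Q(z)^2}{\Gamma_Q}\le\frac\Gamma{n_m}\sum_Q|d|_Q(z)\le\frac{(J+1)\Gamma^2}{n_m},$$
because each level contributes at most $\Gamma$ to the last sum.

*Number of coordinates.* We claim that, for each $i$,
$$\sum_{Q\text{ of level }i}\Gamma_Q\le(2D+2)\Gamma. \tag{A.1}$$
Consider the cells of level $i$ whose integer $a$ lies in a given class modulo $2D+2$. Their intervals $Q^+$ are at least $(D+1)2^{-i}$ apart, so no $S_\lambda$ of level above $i$ meets two of them.

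Let $z^Q$ be a maximizer for $\Gamma_Q$. Put $z''_\lambda=z^Q_\lambda$ if $\lambda$ has level above $i$ and $S_\lambda$ meets one of these $Q^+$, and put $z''_\lambda=z_\lambda$ otherwise. Since $\mathcal Z$ is a product set, $z''\in\mathcal Z$. Moreover, $z''$ agrees with $z^Q$ at every $\lambda$ for which $S_\lambda$ meets $Q^+$. Thus $|d|_Q(z'')=\Gamma_Q$ for all cells of the class simultaneously, and their $\Gamma_Q$ sum to at most $\Gamma$. This proves (A.1).

By (A.1), on average at most $(2D+2)n_m$ cells are kept at each level. Inspecting a child requires new coordinates of its own level only, and there are at most $2D+2$ of these. The cells of level 0 require a bounded number of coordinates. □

For the last lemma, let $f$ be a density with $f\ge c_*>0$ on $E\cup(E+h)$, where $E$ is a Borel set. For a measurable function $t$ vanishing outside $E$, with $|t|\le1/2$, put
$$f_t=f+\tfrac12c_*\{t-t(\cdot-h)\}. \tag{A.2}$$

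A draw from $f_t$ can be generated as follows. With probability $1-c_*|E|$ the individual is *ordinary*, and has density proportional to $f-\frac12c_*(1_E+1_{E+h})$. Otherwise it is *paired*. In that case we draw $X^\circ$ uniformly on $E$, and a sign $\sigma$ with conditional mean $t(X^\circ)$. We set $X=X^\circ$ if $\sigma=1$ and $X=X^\circ+h$ if $\sigma=-1$.

Consider a design with exactly $n$ steps. Let $\mathcal G$ record its random numbers, the types of the first $n$ individuals, the $X_i$ of the ordinary ones and the $X_i^\circ$ of the paired ones. Let $P_t$ be the joint law of $\mathcal G$ and the measurements. For a paired individual, let $a_i$ be the conditional mean of $\sigma_i$ under $P_0$, given $\mathcal G$ and the measurements. Sums and products over $i$ below run over the paired individuals.

**Lemma A.3.** *We have*
$$\frac{dP_t}{dP_0}=\prod_i\{1+t(X_i^\circ)a_i\}.$$
*Under $P_0$, given $\mathcal G$, the $a_i$ are centred and uncorrelated. Moreover,*
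$$\mathrm E_0\sum_ia_i^2\le nH^2(h),\qquad \mathrm{TV}(P_0,P_t)\le\|t\|_\infty\sqrt n\,H(h). \tag{A.3}$$
*If the design is fixed and measures individual $i$ exactly $m_i$ times, then $\mathrm E_0(a_i^2\mid\mathcal G)\le m_iH^2(h)$.*

**Proof.** Given $\mathcal G$, the choices of the design are functions of earlier measurements. The likelihood of the signs is thus a product of factors, each involving one sign. Under $P_0$ the signs therefore remain conditionally independent at every step.

The law of $\mathcal G$ does not depend on $t$. So the likelihood ratio is the conditional mean of $\prod\{1+t(X_i^\circ)\sigma_i\}$, which is the stated product. Also $a_ia_{i'}$ is the conditional mean of $\sigma_i\sigma_{i'}$ for $i\ne i'$. This shows that the $a_i$ are centred and uncorrelated.

Let $a$ be the current posterior mean of one sign, and put $u=(1-a^2)^{1/2}$, so that initially $u=1$. Measurements on other individuals leave $u$ unchanged. By Bayes' formula, a measurement on this individual multiplies $u$, in conditional mean, by
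$$\int\{f_Z(z)f_Z(z-h)\}^{1/2}dz=1-H^2(h)/2.$$
It therefore raises the mean of $1-u$ by at most $H^2(h)/2$. Since $a^2\le2(1-u)$, both bounds on the $a_i^2$ follow.

Finally, $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence $\mathrm{KL}(P_0,P_t)\le\|t\|_\infty^2\,nH^2(h)$, and Pinsker's inequality completes the proof. □

### A.2 Proofs of the main results

**Proof of Proposition 1.** Write $\beta=\beta(f)$, and note that $J\le CM$ and $|\Lambda_J|\le C2^J$.

*The plug-in value.* By Lemma A.1 and Chebyshev's inequality, each average in Step 2 lies within $h_\lambda^{-\alpha/2}e_m/2$ of $\beta_\lambda$ with probability at least $3/4$, if $C_1$ is large. Apply Hoeffding's inequality to the medians and take a union bound. For $C_1$ large, with probability at least $1-4^{-M}$,
$$h_\lambda^{\alpha/2}|\tilde b^m_\lambda-\beta_\lambda|\le e_m/2\qquad\text{for all }\lambda\in\Lambda_J,\ 1\le m\le M.$$
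In the cases where Step 2 takes no measurement, this inequality follows from the length of $\mathcal B_\lambda$.

On this event we have $\|b^m-\beta\|\le e_m$ for all $m\le M$, by induction. The claim holds for $m=0$, because $\mathcal B$ has diameter at most $e_0$. For $\lambda\in\Lambda_J$, the rounded value at stage $m$ has weighted error at most $e_m$. It is therefore accepted, since $e_m+e_{m-1}=3e_m$. Outside $\Lambda_J$ the weighted error is at most $2L2^{-Js}\le e_M$.

Off this event, (2.2) gives $|T(b^M)-T(\beta)|\le\Omega(e_0)\le2^M\Omega(e_M)$. Thus
$$\mathrm E\{T(b^M)-T(\beta)\}^2\le2\Omega(e_M)^2.$$

*The searches.* Condition on all the $b^m$. There are at most $CM^2$ searches, and they are conditionally independent. By (2.5) and Lemma A.2, $\widehat T$ has conditional mean $T(b^M)$.

By (2.2), $\Gamma\le12\cdot2^{M-m}\Omega(e_M)$. Each search therefore has variance at most $C\Omega(e_M)^2/M^2$, and the conditional variance of $\widehat T$ is at most $C\Omega(e_M)^2$. This proves the risk bound.

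*Cost.* When $\tilde b^m_\lambda$ requires measurements, we have $h_\lambda^{\alpha-1}e_m^{-2}\ge(4L)^{-2}$. Rounding up the number of copies thus costs only a constant factor. By Lemma A.1, $\tilde b^m_\lambda$ takes on average at most $CM^34^m$ measurements. Summing over the earlier stages, the same bound holds for $z_\lambda=(b^m_\lambda,b^{m-1}_\lambda)$.

Whether a given search asks for $z_\lambda$ is determined by its random numbers and by the other coordinates. This event is independent of the individuals reserved for $\lambda$. By Lemma A.2, each search takes on average at most
$$CMn_m\cdot M^34^m=CM^74^M$$
measurements. Summing over the searches completes the proof. □

All the lower bounds use the following reduction. Take a procedure with budget $N$ and maximal root mean squared error $\rho$. Stop it after $n=\lceil20N\rceil$ steps, returning 0 if it has not finished, and add unused measurements if it finishes earlier. By Markov's inequality, its error now exceeds $5\rho$ with probability at most $1/20+1/25<1/10$.

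Suppose that two priors on the class give probability at least $9/10$ to $\{T\le a\}$ and to $\{T\ge a+\Delta\}$, respectively. Suppose also that the resulting laws of the data are within $1/2$ in total variation. Then
$$\rho\ge\Delta/10. \tag{A.4}$$
Otherwise, comparing the estimate with $a+\Delta/2$ would give a test whose two error probabilities sum to at most $2/5$.

**Proof of Proposition 2.** For $\beta\in\mathcal B$, let $f^\beta$ equal $f_*+\sum\beta_\lambda\psi_\lambda$ on $I^*$, and spread the remaining mass uniformly over an adjacent unit interval. By Condition B, $f^\beta\in\mathcal F(\mathcal B)$, its coefficients are $\beta$, and $f^\beta\ge c_B$ on both intervals.

Let $\|\beta-\beta'\|\le\varepsilon\le1/2$. We pass from $\beta$ to $\beta'$ one level at a time, staying in $\mathcal B$. Let $\delta_j$ be the largest change of a coefficient of level $j$.

At level $-1$ the two densities have $\chi^2$ divergence at most $C\varepsilon^2$. At most $n$ individuals are involved, so the law of the data moves by at most $C\varepsilon\sqrt n$ in total variation.

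For $j\ge0$ we use the identity $\sum_{k\in\mathbb Z}\psi(x-k/2)=0$. It holds because the integer translates of $\varphi$ sum to 1 and the coefficients of $\psi$ in the two-scale relation sum to 0. Consequently $\psi=v_0-v_0(\cdot-1/2)$, where $v_0=\sum_{k\ge0}\psi(\cdot-k/2)$ is bounded and supported in $[0,D-1/2]$.

The change at level $j$ thus has the form (A.2), with
$$h=h_j/2,\qquad E=I^*\cap(I^*-h),\qquad c_*=c_B,\qquad\|t\|_\infty\le C\delta_j.$$
If $\|t\|_\infty>1/2$, we split the change into equal smaller ones. By (A.3), the law of the data moves by at most $C\sqrt n\,h_j^{\alpha/2}\delta_j$.

The intermediate densities converge to $f^{\beta'}$ in $L_1$. Hence the laws of the data under $f^\beta$ and $f^{\beta'}$ are at distance at most
$$C\sqrt n\sum_{j\ge-1}\min(\varepsilon,2Lh_j^{s+\alpha/2})\le C\sqrt n\,\varepsilon\log(1/\varepsilon).$$
This is at most $1/2$ for $\varepsilon=cN^{-1/2}/\log N$ with $c$ small. By (A.4) the risk is at least $\Omega(\varepsilon)/10$, and (2.2) removes the constant $c$ from the argument. □

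**Proof of Corollary 1.** For non-integer $s$, bounded sets of $C^s$ have coefficients $O(h_\lambda^s)$, and the series defined by a box form a bounded set of $C^s$ (Meyer, 1992).

For (i) and (ii) take $I=[-1,2]$ and $\mathcal B_\lambda=[-Lh_\lambda^s,Lh_\lambda^s]$, with $L$ so large that $\mathcal H\subset\mathcal F(\mathcal B)$. Take $\Phi=\kappa(x)|f^{(r)}(x)|^p$, where $\kappa$ is smooth, equals 1 on $[0,1]$ and vanishes near the endpoints of $I$. Then $T=T_p$ on $\mathcal H$.

*Upper bounds.* Let $\varepsilon\le1/2$ and $h=\varepsilon^{2/(2s+\alpha)}$. Let $u=\sum(\beta_\lambda-\beta'_\lambda)\psi_\lambda$, where $\|\beta-\beta'\|\le\varepsilon$. Its coefficients of level $j$ are bounded by $C\min(\varepsilon h_j^{-\alpha/2},h_j^s)$. Summing over the levels gives $\|u^{(r)}\|_\infty\le Ch^{s-r}$. For $p\le1$ it follows that
$$\Omega(\varepsilon)\le Ch^{p(s-r)}. \tag{A.5}$$

If $\Phi$ is as in (iii), integration along the segment from $\beta'$ to $\beta$ gives
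$$T(\beta)-T(\beta')=\sum_{i=0}^r\int F_i\,u^{(i)},$$
where the $F_i$ are supported in $I$ and bounded in $C^{s-r}(\mathbb R)$. By the vanishing moments, $|\int F_i\psi_\lambda^{(i)}|\le Ch_\lambda^{1+s-2r}$; at level $-1$ this bound is trivial. There are $O(1/h_j)$ indices of level $j$, so
$$\Omega(\varepsilon)\le C\sum_jh_j^{s-2r}\min(\varepsilon h_j^{-\alpha/2},h_j^s)\le C\{\varepsilon+h^{2(s-r)}\}\log(1/\varepsilon). \tag{A.6}$$
The bounds (A.5) and (A.6) hold for all $\alpha\in(0,2]$. Together with Theorem 1 they give the three upper bounds.

*Lower bounds.* Let $h=1/(4K)$, with $K$ an integer. Divide $[1/4,3/4]$ into $K$ *blocks* of length $2h$, with left endpoints $y_k$. Let $E$ be the union of their left halves, and let $c_*$ be the value of $f_0$ on the blocks.

Fix a nonzero smooth function $v$ supported in $(0,1)$, with $0\le v\le1$. In (A.2) take $f=f_0$ and
$$t(x)=\sum_{k=1}^Kt_k\,v\{(x-y_k)/h\},\qquad|t_k|\le\delta:=c_0h^s.$$
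For $c_0$ small we have $f_t\in\mathcal H$. Since $f_0^{(r)}=0$ on the blocks, there is a constant $c_p>0$ such that
$$T_p(f_t)=T_p(f_0)+c_ph^{-rp}K^{-1}\sum_k|t_k|^p. \tag{A.7}$$

Compare $t_k\equiv0$ with $t_k\equiv\delta$, where $h\asymp N^{-1/(2s+\alpha)}$. For $c_0$ small, (A.3), (A.4) and (A.7) give the lower bound $ch^{p(s-r)}$.

Next fix $h$, and compare $t_k\equiv\delta$ with $t_k\equiv\delta(1-N^{-1/2})$. The two densities have $\chi^2$ divergence at most $Cc_0^2/N$, which gives the lower bound $cN^{-1/2}$. □

**Proof of Theorem 2.** We use the family $f_t$ of the previous proof. Let $a_{ik}=v\{(X_i^\circ-y_k)/h\}a_i$ if individual $i$ is paired, and $a_{ik}=0$ otherwise. By Lemma A.3,
$$\frac{dP_t}{dP_0}=\prod_k\ell_k(t_k),\qquad\ell_k(x)=\prod_{i=1}^n(1+xa_{ik}).$$
An individual is paired in block $k$ with probability $c_*h$.

In (i) and (ii) we condition on the random numbers of the fixed design. The individuals then give independent data, the $a_{ik}$ are centred, and
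$$\sum_i\mathrm E_0a_{ik}^2\le\tau:=c_*h\,nH^2(h)\le CNh^{1+\alpha}.$$

*(i).* Let the $t_k$ be independent and equal to $\pm\delta$ with equal probability, and let $\bar P$ be the resulting mixture. With $t'$ an independent copy of $t$,
$$1+\chi^2(\bar P,P_0)=\mathrm E_{t,t'}\prod_i\Big(1+\sum_kt_kt'_k\,\mathrm E_0a_{ik}^2\Big)\le\{\cosh(\delta^2\tau)\}^K\le\exp(K\delta^4\tau^2/2).$$
For $h\asymp N^{-2/(4s+2\alpha+1)}$ and $c_0$ small, this is at most 2. Then $\mathrm{TV}(\bar P,P_0)\le1/2$, and (A.4) and (A.7) give the result.

*(ii).* We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). By Bernstein (1938), the error of best uniform approximation of $|x|^p$ on $[-1,1]$ by polynomials of degree less than $m$ is at least $cm^{-p}$. By duality, there are probability measures $\nu_0$ and $\nu_1$ on $[-1,1]$, with equal moments of all orders less than $m$, such that
$$\int|x|^p\,d(\nu_1-\nu_0)\ge cm^{-p}.$$
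Under the two priors, let the $t_k/\delta$ be i.i.d. with law $\nu_0$ and $\nu_1$, respectively.

The coefficients of the polynomial $\ell_k$ are the elementary symmetric functions of the independent centred variables $a_{ik}$. They are orthogonal, and the $l$th has second moment at most $\tau^l$. Given $\mathcal G$, the blocks are independent under each mixture. The total variation distance between the mixtures is therefore at most
$$\frac12\sum_k\mathrm E_0\Big|\int\ell_k(\delta x)\,d(\nu_1-\nu_0)(x)\Big|\le K\Big\{\sum_{l\ge m}(\delta^2\tau)^l\Big\}^{1/2}.$$

Take $h\asymp N^{-1/(2s+\alpha+1)}$, with $c_0$ so small that $\delta^2\tau\le1/4$, and take $m=\lceil\log_2(4K)\rceil$. The bound is then below $1/2$. Under either prior, $K^{-1}\sum|t_k/\delta|^p$ has standard deviation at most $K^{-1/2}=o(m^{-p})$. So (A.4) applies with $\Delta=ch^{p(s-r)}m^{-p}$.

*(iii).* Use the prior of (i), now with a sequential design, and take $h\asymp(N^2\log N)^{-1/(4s+\alpha+1)}$. Since $s>1$, $nh$ grows at least like a power of $n$. Since $\alpha<1$,
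$$\delta^2nh\log n\le Ch^{(1-\alpha)/2}(\log n)^{1/2}\to0. \tag{A.8}$$

Put $\bar\ell_k=\{\ell_k(\delta)+\ell_k(-\delta)\}/2$. This is a likelihood ratio, so $\mathrm E_0\bar\ell_k=1$. As $d\bar P/dP_0=\prod_k\bar\ell_k$,
$$\mathrm{KL}(P_0,\bar P)=\sum_k\mathrm E_0(\bar\ell_k-1-\log\bar\ell_k).$$

Let $U_k=\sum_ia_{ik}$ and $B_k=\sum_ia_{ik}^2$. The arithmetic–geometric mean inequality and $1+x\le e^x$ give
$$e^{-\delta^2B_k}\le\bar\ell_k\le\cosh(\delta U_k),$$
so that $|\log\bar\ell_k|\le\delta^2(B_k+U_k^2)$. By Lemma A.3, $\sum_k\mathrm E_0(B_k+U_k^2)\le2nH^2(h)$.

The variable $B_k$ is at most the number of paired individuals in block $k$, which is binomial with mean $c_*nh$. The variable $U_k$ is a conditional mean of the sum of their signs, with weights in $[0,1]$. By Jensen's inequality, for $|y|\le1$,
$$\mathrm E_0e^{yU_k}\le\{1+c_*h(\cosh y-1)\}^n\le\exp(c_*nhy^2).$$
Chernoff's bound now shows that the event $\mathcal E_k=\{B_k+U_k^2\le C_2nh\log n\}$ fails with probability at most $n^{-4}$, for $C_2$ and $n$ large.

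On $\mathcal E_k$, (A.8) gives $|\log\bar\ell_k|\le1$, and therefore
$$\bar\ell_k-1-\log\bar\ell_k\le(\log\bar\ell_k)^2\le C_2\delta^4nh(\log n)(B_k+U_k^2).$$
Off $\mathcal E_k$, the left-hand side is at most $\cosh(\delta U_k)+n$. By the Cauchy–Schwarz inequality and the exponential bound above, this contributes $O(n^{-2})$ to the mean. Since $K\le n$,
$$\mathrm{KL}(P_0,\bar P)\le C\delta^4n^2h^{1+\alpha}\log n+o(1)\le Cc_0^4+o(1).$$
For $c_0$ small, Pinsker's inequality, (A.4) and (A.7) give the result.

The final assertions follow by comparing (ii) with (A.5) and (iii) with (A.6), for the box containing $\mathcal H$ used in the proof of Corollary 1. □
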